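# The Cost of Community Rating to a Private Monopolist Insurer: Sharp Profit Guarantees for a Single Contract

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Stiglitz's monopoly insurance model, pure community rating replaces a menu of contracts by a single one. We ask what share of the optimal menu's profit survives. Suppose that absolute prudence lies between one and three times absolute risk aversion, as it does for CARA utility and for CRRA utility with coefficient at least 1/2. Then the share is at least $1/2$ for every Beta distribution of types, and at least $2/e$ when the first Beta parameter is at least one. For general distributions, two monotone hazard rate conditions give $1/e$ and $2/e$. These constants are best possible. Without such assumptions, the menu's advantage is at most a logarithmic factor, and uniform distributions can attain this order.

Keywords: Insurance, community rating, adverse selection, menus, profit guarantees

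## 1. Introduction

A monopolist insurer who cannot observe risks would like to screen them with a menu of contracts, as in Stiglitz [12] and Chade and Schlee [6]. Braouezec and Cagnol [4] interpret pure community rating as a ban on such menus. Their insurer offers one premium and one indemnity to everybody. They characterize the optimal contract and study it numerically for Constant Absolute Risk Aversion (CARA) and Beta distributed types. They do not measure what the ban costs the insurer, although this determines how much profit a regulator takes away by imposing it.

The present paper gives the worst-case answer. Let $\Pi^*$ be the profit of the best single contract and $\Pi^M$ the supremum of the profits of all menus. Assume that agents have nonincreasing absolute risk aversion and that their absolute prudence is at most three times their absolute risk aversion. We obtain the following shares.

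| Distribution of types | Infimum of $\Pi^*/\Pi^M$ |
|---|---|
| Class $\mathcal M_K$ (monotone hazard rate among claimants) | $1/e\approx 36.8\%$ |
| All Beta distributions | $1/2$ |
| Class $\mathcal M_G$ (monotone hazard rate among non-claimants) | $2/e\approx 73.6\%$ |
| Beta distributions with $\alpha\ge1$ | $2/e$ |

The hazard rates are those of a transform of the average probability of damage, defined in Section 4. The guarantees hold for all sizes of the loss, and each infimum is already approached with CARA utility. In the terminology of [4], a single contract keeps half of the profit on the entire $EZ$-square. It keeps $2/e$ on the part $Z\ge1-E$, which contains the calibration used there.

Some assumptions are needed. The usual regularity conditions on types give no guarantee: for suitable preferences, including a CARA utility, the share tends to zero along the uniform distributions on $[0,1-\varepsilon]$. Neither condition on preferences can simply be dropped. What always holds is $\Pi^M\le\Pi^*(1+\ln(L/\Pi^*))$, where $L$ is the loss. As a by-product, we prove Conjecture 1 of [4] on the convexity of the average probability of damage.

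The main difficulty is the presence of wealth effects. The price of an additional layer of coverage depends on what was paid for the earlier layers, so the optimal menu cannot be found layer by layer. We never compute it. We treat $\Pi^*$ as a function of the agents' endowment and show that each layer sold by a menu lowers this function by at least a fixed fraction of the layer's profit.

Section 2 reviews related work and Section 3 presents the model. Section 4 introduces the classes of distributions. Section 5 establishes the guarantees and Section 6 their sharpness. Most proofs are in the appendices.

## 2. Brief Literature Review

*Monopoly Insurance.* The optimal menu is characterized in [12] and [6]. Hendren [9] determines when trade is possible at all, by means of the pooled price ratio that we use below. His theorem settles whether profit is zero, whereas we compare positive profits. Chade, Marone, Starc and Swinkels [5] price incremental coverage and find that a few contracts approximate an unrestricted menu well in a health insurance model. We know of no earlier worst-case share for a single contract in Stiglitz's expected utility model.

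*Simple versus Optimal Contracts.* The closest results concern quasilinear environments. In parametric procurement models, Rogerson [11] obtains the share $3/4$ for a two-item menu, and Chu and Sappington [7] obtain $2/e$. For limited menus in nonlinear pricing, see [13] and [14]. Guarantees for uniform prices, constant share mechanisms and two-part tariffs are given in [2], [3] and [1]. These results do not cover our model, in which utility is not quasilinear and the seller's cost depends on the buyer's type.

*Methods.* Splitting a menu into layers is Wilson's demand profile idea [13]. Proposition 1 adapts the familiar equal-revenue argument for posted prices (see [8]). The proof of Proposition 3 is a verification argument from dynamic programming. Our upper bound on prudence is the condition Jewitt [10] uses in moral hazard.

## 3. A General Model of Single Contracts and Menus

*3.1. Assumptions and Discussion*

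An agent has wealth $W_0$ and loses $L\in(0,W_0]$ with a privately known probability $\theta$. The common utility function $U$ is $C^2$ on $[W_0-L,W_0]$, with $U'>0$ and $U''<0$. The distribution $\mu$ of types is carried by an interval $(0,\theta_{\max})\subset(0,1)$, on which it has a continuous positive density $f$.

A contract consists of a premium $P$ and an indemnity $R$, with $0\le P\le R\le L$. A menu assigns a contract $(P(\theta),R(\theta))$ to each $\theta\in[0,1]$, so that each type weakly prefers her own contract to the others and to no insurance. Its profit is $\int(P(\theta)-\theta R(\theta))\,d\mu$. As in [4], $\Pi^*$ is the maximum profit when one contract is offered and the insurer chooses both $P$ and $R$. Write $h=U^{-1}$.

**Definition 1.** *The class $\mathcal U$ consists of the utility functions such that*

*(U1) $1/h'$ is convex, and (U2) $h'$ is convex.*

The derivative of $1/h'$ is $U''/U'$ evaluated at $h$, so (U1) means nonincreasing absolute risk aversion. For $U$ of class $C^3$, the two conditions together read
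$$-\frac{U''}{U'}\le-\frac{U'''}{U''}\le-3\,\frac{U''}{U'}.$$
Hence $\mathcal U$ contains every CARA utility. When $L<W_0$, it also contains every utility with constant relative risk aversion (CRRA) at least $1/2$.

*3.2. Menus as Paths*

The masses of non-claimants and of claimants in the segment $[\theta,1]$ are
$$G(\theta)=\int_\theta^1(1-t)\,d\mu(t),\qquad K(\theta)=\int_\theta^1t\,d\mu(t).$$
For $0<\theta<\theta_{\max}$, the average probability of damage is $A=K/(G+K)>\theta$. Denote the odds by $o=\theta/(1-\theta)$ and set
$$v=\frac{oG}{K}=\frac{\theta}{1-\theta}\cdot\frac{1-A}{A}\in(0,1).$$
This is the reciprocal of the pooled price ratio of [9].

We identify a contract with the utilities $u=(u_1,u_2)$ that it gives without and with damage. The endowment is $u^0=(U(W_0),U(W_0-L))$. Contracts fill the triangle $\mathcal T=\{u_2^0\le u_2\le u_1\le u_1^0\}$.

**Definition 2.** *A path is a nondecreasing function $\vartheta:[0,\bar s]\to[0,1]$, where $\bar s\le u_1^0-u_2^0$. Its contracts are*
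$$u_1(s)=u_1^0-\int_0^s\vartheta,\qquad u_2(s)=u_2^0+\int_0^s(1-\vartheta).$$

The layer of coverage at position $s$ is bought by the types above $\vartheta(s)$.

**Lemma 1.** *The profits of menus are exactly the numbers $\int_0^{\bar s}\psi(\vartheta(s),u(s))\,ds$ associated with paths, where*
$$\psi(\vartheta,u)=\vartheta\,G(\vartheta)h'(u_1)-(1-\vartheta)K(\vartheta)h'(u_2).$$
*Single contracts correspond to constant paths.*

Let $\phi=h'(u_2)/h'(u_1)$. Along a path, $\phi$ increases from $v_0=U'(W_0)/U'(W_0-L)$ and never exceeds $1$. The premium satisfies $P'(s)=\vartheta h'(u_1)$. Thus, for $0<\vartheta<\theta_{\max}$,
$$\psi=P'(s)\,G(\vartheta)\left(1-\frac{\phi}{v(\vartheta)}\right).\tag{1}$$
For all other thresholds, $\psi\le0$.

*3.3. A General Bound*

**Proposition 1.** *For every $U$ and $\mu$ as in Section 3.1,*
$$\Pi^M\le\Pi^*\left(1+\ln\frac{L}{\Pi^*}\right),$$
*where the right-hand side is zero if $\Pi^*=0$.*

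*Proof —* Fix a path and a point $s$ at which $\psi>0$. Follow the constant path $\vartheta(s)$ until its premium equals $P(s)$. Since $\vartheta$ is nondecreasing, this constant path ends at the utility $u_1(s)$ without damage, and at a utility at most $u_2(s)$ with damage. Hence $\phi\le\phi(s)$ all along it, and (1) gives
$$\Pi^*\ge P(s)\,G(\vartheta(s))\bigl(1-\phi(s)/v(\vartheta(s))\bigr).$$
Therefore $\psi\le P'(s)\min\{1,\Pi^*/P(s)\}$ almost everywhere. The profit of the path is at most $\int_0^L\min\{1,\Pi^*/p\}\,dp$. □

In particular, a menu can be profitable only if a single contract is, in agreement with [9].

## 4. The Average Probability of Damage and Two Hazard Rate Conditions

Let $\gamma=-G'/G=(1-\theta)f/G$, so that $-K'/K=v\gamma$. Logarithmic differentiation of $v$ gives
$$D:=\frac{v'}{v\gamma}=\frac1{\theta(1-\theta)\gamma}-(1-v).\tag{2}$$
When $D>0$, the function $v$ is increasing and can be used to index types. We then have
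$$-\frac{d\ln K}{dv}=\frac1D,\qquad-\frac{d\ln G}{dv}=\frac1{vD}.\tag{3}$$
These are the hazard rates of $v$ among claimants and among non-claimants.

**Definition 3.** *Let*

- *$\mathcal M_K$ be the set of distributions for which $D$ is positive and nonincreasing;*
- *$\mathcal M_G$ be the set of distributions for which $vD$ is positive and nonincreasing.*

Since $v$ increases, $\mathcal M_G\subset\mathcal M_K$. The next result relates these classes to the distributions studied in [4]. The Beta density is proportional to $\theta^{\alpha-1}(1-\theta)^{\beta-1}$.

**Proposition 2.**

*(i) Every Beta distribution belongs to $\mathcal M_K$. Those with $\alpha\ge1$ belong to $\mathcal M_G$.*

*(ii) If $\theta_{\max}\le1/2$ and $A$ is convex on $(0,\theta_{\max})$, then $\mu\in\mathcal M_K$. If in addition the mean of $\mu$ is at most $1/3$, then $\mu\in\mathcal M_G$.*

The proof of (i) also settles Conjecture 1 of [4].

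**Corollary 1.** *For a Beta distribution with $\alpha>1$, the function $A$ is strictly convex.*

## 5. The Share of the Menu Profit Earned by a Single Contract

*5.1. The Guarantees*

**Proposition 3.** *Assume $U\in\mathcal U$. Then $\Pi^M\le C\,\Pi^*$, with*

*(i) $C=e$ if $\mu\in\mathcal M_K$;*

*(ii) $C=2$ if $\mu$ is a Beta distribution;*

*(iii) $C=e/2$ if $\mu\in\mathcal M_G$.*

The number $2/e$ has a geometric meaning. In the worst markets of case (iii), the profits of successive layers of the menu decay like $e^{-s}$. A single contract keeps one threshold for all layers, so it collects only the area under a tangent to this curve. The largest such triangle has area $2/e$.

*5.2. The Optimal Contract as a Function of the Endowment*

If agents were endowed with $u\in\mathcal T$, the constant path with threshold $\theta$ and length $s$ would earn
$$\Pi(u;\theta,s)=G(\theta)\,[h(u_1)-h(u_1-\theta s)]-K(\theta)\,[h(u_2+(1-\theta)s)-h(u_2)].$$
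Let $S(u)\ge0$ be its maximum over $\theta\in[0,1]$ and $s\in[0,u_1-u_2]$, so that $S(u^0)=\Pi^*$. Writing $s=t(u_1-u_2)$ with $t\in[0,1]$ shows that $S$ is Lipschitz on $\mathcal T$.

Suppose $S(u)>0$ and fix a maximizer $(\theta,s)$. Put
$$\eta_1=h'(u_1-\theta s),\qquad\eta_2=h'(u_2+(1-\theta)s),\qquad x=\frac{h'(u_1)}{\eta_1}-1,\qquad y=1-\frac{h'(u_2)}{\eta_2}.$$
Let $\bar x$ be the mean of $h'/\eta_1-1$ on $[u_1-\theta s,u_1]$. Let $\bar y$ be the mean of $1-h'/\eta_2$ on $[u_2,u_2+(1-\theta)s]$.

**Lemma 2.** *We have $0<\theta<\theta_{\max}$ and $0<s<u_1-u_2$, together with*
$$\eta_2=v(\theta)\eta_1,\qquad D(\theta)=\bar x+v(\theta)\bar y.\tag{4}$$
*If $U\in\mathcal U$, then*
$$0<\xi:=\frac{(1+x)\ln(1+x)}{x}-1\le\bar x\le x,\qquad 0<\frac y2\le\bar y\le y.\tag{5}$$

The central estimate bounds the profit of an arbitrary layer in terms of this optimal contract.

**Lemma 3.** *In each of the three cases of Proposition 3, and for every $\vartheta\in[0,1]$,*
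$$\psi(\vartheta,u)\le C\,\bigl[\vartheta\,G(\theta)\eta_1x+(1-\vartheta)K(\theta)\eta_2y\bigr].\tag{6}$$

*Proof of Proposition 3 —* Fix a path and let $\varphi(t)=S(u(t))$, a Lipschitz function. At almost every $t\in(0,\bar s)$, the function $\varphi$ is differentiable and $u'(t)=(-\vartheta(t),1-\vartheta(t))$. Consider such a point.

If $\varphi(t)=0$, then $t$ minimizes $\varphi$ and $\varphi'(t)=0$. Moreover $\psi(\vartheta(t),u(t))\le0$, since otherwise a short constant path from $u(t)$ would be profitable.

If $\varphi(t)>0$, take a maximizer $(\theta,s)$ at $u(t)$. By Lemma 2 it remains feasible nearby, so $\varphi(\cdot)-\Pi(u(\cdot);\theta,s)$ has a local minimum at $t$. Since $\partial_{u_1}\Pi=G(\theta)\eta_1x$ and $\partial_{u_2}\Pi=-K(\theta)\eta_2y$, the bracket in (6) equals $-\varphi'(t)$.

In both cases $\psi\le-C\varphi'$. By Lemma 1, the profit of the path is at most $C[\varphi(0)-\varphi(\bar s)]\le C\,\Pi^*$. □

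## 6. Can the Guarantees be Improved?

The infima below are taken over markets with $\Pi^M>0$.

**Proposition 4.** *Over all CARA utilities and all sizes of the loss, the infimum of $\Pi^*/\Pi^M$ equals*

*(i) $1/e$ on $\mathcal M_K$;*

*(ii) $1/2$ on the Beta distributions;*

*(iii) $2/e$ on the Beta distributions with $\alpha\ge1$.*

*Moreover, for each fixed $W_0$, $L$ and $U\in\mathcal U$, the infimum on $\mathcal M_G$ equals $2/e$.*

If any one of the three hypotheses is removed, no positive share can be guaranteed.

**Proposition 5.**

*(i) Fix $U$, $W_0$ and $L$ with $U'(W_0-L)=2U'(W_0)$, and let $\mu$ be uniform on $[0,1-\varepsilon]$. As $\varepsilon\to0$, we have $\Pi^*=O(\varepsilon^2)$ and $\Pi^M\ge c\,\varepsilon^2\ln(1/\varepsilon)$ for some $c>0$.*

*(ii) Let $\mu$ be uniform on $[0,1]$. The infimum of $\Pi^*/\Pi^M$ over all $(U,W_0,L)$ satisfying (U1) is zero. The same is true for (U2).*

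Part (i) applies to CARA utility with coefficient $(\ln 2)/L$, and to logarithmic utility with $L=W_0/2$. It shows that the order of the bound in Proposition 1 is exact. In this example the density is log-concave and $A$ is linear on the support. The bound on $\theta_{\max}$ in Proposition 2 (ii) therefore cannot be omitted.

## 7. Conclusion

For preferences in $\mathcal U$ and Beta distributed risks, pure community rating costs a monopolist insurer at most half of its profit. When $\alpha\ge1$, it costs at most $1-2/e\approx26.4\%$. The guarantees rest on hazard rates of the reciprocal pooled price ratio, and regularity of the density does not replace them.

Our results concern profit and do not rank the two regimes by welfare. We also do not claim that $\mathcal U$ is the largest class of preferences for which the constants hold.

## Appendix A. Proofs

**Proof of Lemma 1** — Write a contract as $u_1=u_1^0-a$ and $u_2=u_2^0+s-a$. The gain of type $\theta$ over no insurance is $\theta s-a$.

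In a menu, incentive compatibility makes $s(\theta)$ nondecreasing, and the gain equals $-a(0)+\int_0^\theta s$. Since $a\ge0$, participation forces $a(0)=0$. Define $\vartheta(\sigma)=\inf\{\theta:s(\theta)\ge\sigma\}$ for $0\le\sigma\le s(1)$. Then
$$a(\theta)=\theta s(\theta)-\int_0^\theta s=\int_0^{s(\theta)}\vartheta,$$
so type $\theta$ receives the contract $u(s(\theta))$ of this path. The profit on her is
$$(1-\theta)P-\theta(R-P)=\int_0^{s(\theta)}\bigl[(1-\theta)\vartheta h'(u_1)-\theta(1-\vartheta)h'(u_2)\bigr]\,d\sigma.$$
Up to one point, $\{\theta:s(\theta)\ge\sigma\}=[\vartheta(\sigma),1]$. Fubini's theorem gives the formula.

Conversely, given a path, let each type choose the largest maximizer of the concave function $s\mapsto\theta s-\int_0^s\vartheta$. This defines a menu with the stated profit. If the path is constant, the types above the threshold take its last contract and the others take none. □

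**Proof of Lemma 2** — Positive profit requires $0<\theta<\theta_{\max}$ and $s>0$. At $s=u_1-u_2$ we have $\phi=1>v(\theta)$, so $\partial_s\Pi<0$ by (1). The maximizer is thus interior.

The condition $\partial_s\Pi=0$ reads $\theta G\eta_1=(1-\theta)K\eta_2=:\nu$, which is the first equality in (4). The two brackets in $\Pi$ equal $\theta s\eta_1(1+\bar x)$ and $(1-\theta)s\eta_2(1-\bar y)$. Hence
$$0=\partial_\theta\Pi=s\nu\left[-\gamma(1+\bar x)+v\gamma(1-\bar y)+\frac1{\theta(1-\theta)}\right].$$
With (2), this is the second equality in (4).

Since $h'$ is strictly increasing, $0<\bar x\le x$ and $0<\bar y\le y$. By (U2), $h'$ lies below its chord, so $\bar y\ge y/2$. By (U1), $\eta_1/h'$ lies below its chord from $1$ to $1/(1+x)$. Therefore
$$1+\bar x\ge\int_0^1\frac{dt}{1-tx/(1+x)}=1+\xi>1.\qquad\square$$

We need one elementary inequality.

**Lemma 4.** *For $x>0$ and $\sigma>1-\ln2$, with $\xi$ as in (5),*
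$$\frac x\xi\le\sigma x+\chi(\sigma),\qquad\text{where}\quad\chi(\sigma)=\frac{\sigma}{1-e^{1-\sigma}/2}.$$

*Proof —* The function $\Gamma(x)=x/\xi$ satisfies $1/\Gamma(x)=\int_0^1\frac{1-t}{1+tx}\,dt$. By Cauchy–Schwarz, $\Gamma(x)$ is the minimum of $\int_0^1 w(t)^2\frac{1+tx}{1-t}\,dt$ over functions with $\int_0^1w=1$. So $\Gamma$ is concave and lies below its tangents.

The tangent at $0$ is $2+2x/3$, which is Bernstein's classical bound. At $x=e^n-1$, with $r=1/\xi$, the tangent has slope $2r-nr^2$ and intercept $xr(nr-1)$. For $n=1,2,3$, these pairs are approximately $(0.484,\,2.121)$, $(0.363,\,2.546)$ and $(0.282,\,3.457)$.

Next, $\chi\ge2$ because $e^{1-\sigma}\ge2-\sigma$. Also $\chi$ decreases on $(1-\ln2,1]$, where $(1+\sigma)e^{1-\sigma}\ge2$. As $1-\ln2>0.3$, the following table covers every $\sigma$.

| Range of $\sigma$ | Upper bound on $\Gamma(x)$ | Lower bound on $\chi(\sigma)$ |
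|---|---|---|
| $[2/3,\infty)$ | $2+2x/3$ | $2$ |
| $[0.5,\,2/3]$ | $2.13+0.5x$ | $\chi(2/3)>2.20$ |
| $[0.4,\,0.5]$ | $2.55+0.4x$ | $\chi(0.5)>2.84$ |
| $(1-\ln2,\,0.4]$ | $3.46+0.3x$ | $\chi(0.4)>4.49$ |

□

**Proof of Lemma 3** — We may assume $0<\vartheta<\theta_{\max}$, since otherwise $\psi\le0$. Write $v=v(\theta)$, $D=D(\theta)$ and
$$g=\frac{G(\vartheta)}{G(\theta)},\qquad k=\frac{K(\vartheta)}{K(\theta)},\qquad\tau=\frac{v(\theta)}{v(\vartheta)}.$$
Divide (6) by $\vartheta G(\vartheta)\eta_1$ and use $\eta_2=v\eta_1$. The inequality becomes
$$1+x-\tau(1-y)\le C\,(x/g+\tau y/k).$$
Because $D=\bar x+v\bar y$, it is enough to prove
$$x\left(1-\frac Cg\right)\le\frac{(\tau-1)\bar x}{D},\tag{A.1}$$
$$\tau y\left(1-\frac Ck\right)\le\frac{(\tau-1)v\bar y}{D}.\tag{A.2}$$

In all three cases $\mu\in\mathcal M_K$, by Proposition 2. By (3), $\ln K$ is then concave in $v$ and $\ln G$ is concave in $\ln v$. Their tangents at $\theta$ give
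$$\ln k\le\frac{v(\tau-1)}{\tau D},\qquad\ln g\le\frac{\ln\tau}{D}.\tag{A.3}$$

*Claim 1: both inequalities hold if $\tau\le1$.*

Since $C\ge1$, we have $1-C/g\le\ln g\le(\tau-1)/D\le0$. Likewise, $\tau(1-C/k)\le\tau\ln k\le v(\tau-1)/D\le0$. It remains to use $x\ge\bar x$ and $y\ge\bar y$.

*Claim 2: (A.2) holds if $\tau>1$.*

Since $C\ge e/2$, we have $1-C/k\le1-e/(2k)\le\frac12\ln k$. Now use (A.3) and $y\le2\bar y$.

*Claim 3: (A.1) holds if $\tau>1$.*

We may assume $g>C$. By (4) and (5), $\xi\le\bar x\le D$. It suffices to prove
$$x(1-C/g)\le(\tau-1)\,\xi/D.\tag{A.4}$$

*Case (i).* By (A.3), $(\tau-1)/D\ge(g^D-1)/D\ge(g^\xi-1)/\xi$. So (A.4) follows from $g(1+x-g^\xi)/x\le C$.

Let $\ell=\ln(1+x)$. The maximum of the left-hand side over $g$ is reached at $g^\xi=x/\ell$. It equals
$$\Phi(\ell)=p\,e^{q/p},\qquad p=\frac\xi\ell=c'(\ell),\qquad q=\frac{c(\ell)}\ell,\qquad c(\ell)=\ln\int_0^1e^{\ell t}\,dt.$$
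The function $c$ is convex, with $c(0)=0$ and $0<c'<1$. Hence $0<q\le p<1$ and $\Phi\le e$.

*Case (ii).* Both $p$ and $q$ are nondecreasing in $\ell$, and $pe^{q/p}$ is nondecreasing in each variable when $q\le p$. If $\ell\le5$, then $\Phi(\ell)\le\Phi(5)<1.87$, and the argument of case (i) applies with $C=2$.

If $\ell>5$, then $D\ge\xi\ge\ell-1>4$. Write $g=2+d$ with $d>0$. Lemma 6 in Appendix B gives $\tau g\ge e^{(1+d)(D-1)}$. Thus
$$\frac{g(\tau-1)}D\ge\frac{e^{(1+d)(D-1)}-g}{D}\ge\frac{e^{(1+d)(\xi-1)}-g}{\xi},$$
because the middle expression increases with $D\ge1$. So (A.4) follows from
$$e^{(1+d)(\xi-1)}\ge2+d(1+x).$$
Divide by $e^{\xi-1}$, and use $1+x\le e^{\xi+1}$ and $\xi>4$. It is enough that $e^{3d}-e^2d\ge2e^{-3}$. The minimum of the left-hand side is $e^2(\ln3-1)/3>0.24$, while $2e^{-3}<0.1$.

*Case (iii).* Here $\ln G$ is concave in $v$, so
$$\sigma:=\frac{1-1/\tau}{D}\ge\ln g>1-\ln2.$$
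Moreover $\sigma\xi\le\sigma D<1$, and $(\tau-1)/D=\sigma/(1-\sigma D)\ge\sigma/(1-\sigma\xi)$. So (A.4) follows from
$$x\left(1-\frac{e^{1-\sigma}}2\right)\le\frac{\sigma\xi}{1-\sigma\xi},$$
which is Lemma 4. □

## Appendix B. The Regularity of the Average Probability of Damage

Put
$$b=\frac{1-A}{1-\theta},\qquad j=\frac{\theta(1-\theta)A'}{A(1-A)}.$$
Regard $Y=A/(1-A)=K/G$ as a function of the odds $o$, so that $Y'$ means $dY/do$. Then
$$Y'=A'/b^2,\qquad j=oY'/Y,\qquad v=\theta b/A,\qquad 1-v=(1-b)/A.$$
Also $\theta(1-\theta)v'/v=1-j$. Comparing with (2), we obtain
$$D=(1-v)\left(\frac1j-1\right),\tag{B.1}$$
$$vD=(1-v)\left(\frac1{Y'}-v\right)=\frac{b^2(1-b)}{A}\left(\frac1{A'}-\frac{\theta(1-\theta)}{A(1-A)}\right).\tag{B.2}$$
By (B.1), $\mu\in\mathcal M_K$ whenever $j$ is nondecreasing and less than $1$.

*Appendix B.1. The Case of a Convex Average Probability*

**Proof of Proposition 2 (ii)** — Since $A$ is convex and tends to $\theta_{\max}$ at $\theta_{\max}$,
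$$0<A'\le\frac{\theta_{\max}-A}{\theta_{\max}-\theta}\le b<1.$$
We have $\theta<A<1/2$, so the ratio $\theta(1-\theta)/(A(1-A))$ is less than $1$. Its logarithmic derivative is $\kappa(\theta)-A'\kappa(A)$, where $\kappa(t)=1/t-1/(1-t)$ is positive and decreasing on $(0,1/2)$. The ratio is therefore increasing. So $j$ is nondecreasing and less than $1$, and $\mu\in\mathcal M_K$.

Next, $b'=(b-A')/(1-\theta)\ge0$. If the mean is at most $1/3$, then $b\ge b(0)\ge2/3$, and $b^2(1-b)$ is nonincreasing. Both factors in the last expression of (B.2) are then positive and nonincreasing. □

*Appendix B.2. The Case of a Beta Distribution*

**Lemma 5.** *Let $w$ be $C^2$ on an open interval, with limit $0$ at the left end and limit $l>0$ at the right end. If $w''$ has the sign of $w-l$ at every critical point, then $w$ is nondecreasing.*

*Proof —* If $w$ exceeded $l$, it would have an interior maximum with $w''>0$. So $w\le l$. If $w(t_1)>w(t_2)$ with $t_1<t_2$, then $w$ would have an interior minimum to the right of $t_1$, with value below $l$. There $w''<0$, which is impossible. □

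**Proof of Proposition 2 (i) and Corollary 1** — Integrating the derivative of $t^\alpha(1-t)^\beta$ over $[\theta,1]$ gives $\theta(1-\theta)f=\beta K-\alpha G$. It follows that
$$o(1+o)Y'=(\beta Y-\alpha)(Y-o),\qquad A'=\frac{(\beta A-\alpha(1-A))(1-b)}{\theta}.\tag{B.3}$$

The substitution $1-(1-\theta)t$ for the type shows that $b$ is the mean of the density on $(0,1)$ proportional to
$$t^{\beta-1}\bigl(1-(1-\theta)t\bigr)^{\alpha-1}.\tag{B.4}$$
As $\theta\to1$, we get $b\to Z:=\beta/(\beta+1)$. Then $A'\to Z$ by (B.3), so $j\to1$ and $Y'\to1/Z$. As $\theta\to0$, we have $A'\sim A(0)f(\theta)$. Hence $j\to0$, and $Y'\to0$ if $\alpha>1$.

Dividing the first equation in (B.3) by $Y$ gives
$$(1+o)j=\beta Y-\alpha-\beta o+\alpha v.$$
Let a dot denote differentiation in $\ln o$, so that $\dot Y=jY$ and $\dot v=(1-j)v$. Differentiate once, then again, and subtract the two equations. At any point where $\dot j=0$, this yields
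$$(1+o)\,\ddot j=j(j-1)(\beta Y+\alpha v).$$
By Lemma 5, $j$ is nondecreasing. If it reached $1$, it would equal $1$ on an interval, and so everywhere by analyticity. Hence $j<1$ and $\mu\in\mathcal M_K$.

If $\alpha=1$, then $A=1-Z+Z\theta$ and $Y'$ is constant. If $\alpha>1$, differentiate the first equation in (B.3) twice in $o$. At any point where $Y''=0$,
$$o(1+o)Y'''=2\beta\,Y'\,(Y'-1/Z).$$
By Lemma 5, $Y'$ is nondecreasing. In both cases (B.2) expresses $vD$ as a product of two positive nonincreasing functions, so $\mu\in\mathcal M_G$.

Finally, let $\alpha>1$. The $\theta$-derivative of the logarithm of (B.4) is $(\alpha-1)t/(1-(1-\theta)t)$, which increases strictly in $t$. Its covariance with $t$ is $b'$, so $b'>0$. Hence $A'=b^2Y'$ is strictly increasing. □

**Lemma 6.** *Let $\mu$ be a Beta distribution, let $\vartheta<\theta$, and assume $D=D(\theta)>1$. With $g$ and $\tau$ as in the proof of Lemma 3,*
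$$(D-1)(g-1)\le\ln(\tau g).$$

*Proof —* Let $z=\ln(t/(1-t))$ and $w=-dG/dz$, which is proportional to $t^\alpha(1-t)^{\beta+1}$. The function
$$\omega=-\frac{d\ln w}{dz}=(\beta+1)t-\alpha(1-t)$$
is increasing. By (2), $m:=G(\theta)/w(\theta)=D+1-v(\theta)>D$. Also
$$w(\theta)=\int_{z(\theta)}^\infty\omega w\,dz\ge\omega(\theta)G(\theta),$$
so $\omega(\theta)\le1/m<1$. Wherever $0<\omega<1$,
$$\frac{d\omega}{dz}=\left(\frac1{\omega+\alpha}+\frac1{1-\omega+\beta}\right)^{-1}\ge\omega(1-\omega).$$
Consequently $w/(1-\omega^+)$ is nondecreasing on $(0,\theta]$. On this interval,
$$w\le\frac{w(\theta)}{1-1/m}\le\frac{G(\theta)}{D-1}.$$
Integration gives $(D-1)(g-1)\le z(\theta)-z(\vartheta)$. Since $v=oG/K$, the right-hand side equals $\ln(\tau g/k)$, and $k\ge1$. □

## Appendix C. Worst-Case Markets

**Lemma 7.** *Let $0<\bar v\le1$ and $c>0$. Let $\hat G$ be $C^1$ on $[0,\bar v)$, with $\hat G'<0$ and $\hat G(\bar v-)=0$. There is a distribution $\mu$ for which $v$ increases from $0$ to $\bar v$, $G$ is proportional to $\hat G(v)$, and $o\ge cv$.*

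*Proof —* Set $\hat K(t)=c\,\hat G(0)\exp\int_0^tr\,d\ln\hat G(r)$ and $o(t)=t\hat K/\hat G$. The ratio $\hat K/\hat G$ increases from $c$, the function $\hat K$ tends to $0$, and $d\hat K=o\,d\hat G$. Give the type $o/(1+o)$ a mass proportional to $-d(\hat G+\hat K)$. Then $(G,K)$ is proportional to $(\hat G,\hat K)$, and $v=t$. □

Along any path,
$$\phi'(s)=\phi\left[\vartheta\frac{h''(u_1)}{h'(u_1)}+(1-\vartheta)\frac{h''(u_2)}{h'(u_2)}\right]\in[c_1,c_2],\tag{C.1}$$
where $c_2\ge c_1>0$ depend only on $(U,W_0,L)$.

For CARA utility with coefficient $\lambda$, we have $\phi=e^{-\lambda(L-R)}$ and $dP/dR=o/(o+\phi)$, where $o$ is the odds of the threshold. We may then use $\phi$ to parametrize the path. By (1), its profit is
$$\frac1\lambda\int\frac{o}{o+\phi}\,G\left(1-\frac\phi v\right)d\ln\phi=\frac1\lambda\int\frac{oG-\phi K}{o+\phi}\,d\ln\phi.\tag{C.2}$$

**Proof of Proposition 4** — The lower bounds follow from Propositions 2 and 3. We construct markets approaching them.

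*(i)* Apply Lemma 7 to $\hat G(v)=\bigl((1-v)/(v+\varepsilon)\bigr)^B$, with $B,\varepsilon>0$. Then $1/D=B[v/(1-v)+v/(v+\varepsilon)]$ is increasing, so $\mu\in\mathcal M_K$. We omit the normalizing constant of $G$, which cancels in the ratio. By (C.2),
$$\lambda\Pi^*\le\sup_v\,v^{-B}\ln(v/v_0)=\frac{v_0^{-B}}{eB}.$$
Fix $M>1$, take $v_0=e^{-\lambda L}<M^{-2}$, and use the path $v=M\phi$ for $v_0\le\phi\le M^{-2}$. As $c\to\infty$ and $\varepsilon\to0$,
$$\liminf\lambda\Pi^M\ge(1-1/M)^{1+B}M^{-B}\,\frac{v_0^{-B}-M^{2B}}{B}.$$
Let $v_0\to0$, then $B\to0$, then $M\to\infty$. The resulting upper bound on the ratio tends to $1/e$.

*(ii)* Take $\beta=1$ and write $r=\lambda L>1$. A contract with threshold $e^{-n}$ is sold to a mass at most $\alpha n$. Its premium is at most $\lambda^{-1}\ln(1+e^{r-n})$. Using $\ln(1+e^t)\le t^++e^{-|t|}$, we get
$$\lambda\Pi^*/\alpha\le r^2/4+r+1.$$
Now use the path $o=r\phi$ for $e^{-r}\le\phi\le1/r$. The last integrand in (C.2) is $\frac r{r+1}(G+K)-K$. We have $K\le\alpha$. As $\alpha\to0$, $(G+K)/\alpha$ tends uniformly on this path to $\ln(1/\vartheta)\ge\ln(1/o)$. Therefore
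$$\liminf_{\alpha\to0}\frac{\lambda\Pi^M}{\alpha}\ge\frac r{r+1}\cdot\frac{(r-\ln r)^2}2-r.$$
Letting $r\to\infty$ gives $1/2$.

*(iii) and the last assertion.* Fix $(U,W_0,L)$ and $N>0$. Consider distributions for which $v$ increases to $\bar v=v_0+\delta$, with $\delta\downarrow0$. Assume that, uniformly over the thresholds with $v\ge v_0$,
$$\theta\to1\qquad\text{and}\qquad G=G_\delta\,(q^N+o(1)),\quad\text{where } q=(\bar v-v)/\delta,\tag{C.3}$$
for some constants $G_\delta>0$.

By (1) and (C.1), a layer is profitable only if $v>v_0$ and $s\le\delta/c_1$. Put $c_0=v_0h''(u_1^0)/h'(u_1^0)$ and $s=\delta\sigma/c_0$. For paths using thresholds with $v\ge v_0$, (C.1) gives $\phi=v_0+\delta\sigma+o(\delta)$, uniformly for bounded $\sigma$. Thus
$$\psi=\frac{h'(u_1^0)}{v_0}\,G_\delta\,\delta\,\bigl[q^N(1-q-\sigma)+o(1)\bigr].$$
Up to a common factor, $\Pi^*$ therefore tends to
$$\max_{0\le q\le1}\frac{q^N(1-q)^2}2=\frac{2N^N}{(N+2)^{N+2}},$$
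while the path $q=N(1-\sigma)/(N+1)$, for $0\le\sigma<1$, earns in the limit
$$\frac{N^N}{(N+1)^{N+1}(N+2)}.$$
Hence
$$\limsup_{\delta\to0}\frac{\Pi^*}{\Pi^M}\le2\left(\frac{N+1}{N+2}\right)^{N+1},$$
and this bound tends to $2/e$ as $N\to\infty$.

For any $N$, Lemma 7 with $\hat G=(\bar v-v)^N$ and $c=1/\delta$ provides distributions satisfying (C.3). They belong to $\mathcal M_G$ because $vD=(\bar v-v)/N$. This proves the last assertion.

For the Beta distribution with $\alpha=1$, we have $\bar v=Z$ and
$$Z-v=\frac{Z(1-Z)(1-\theta)}{A},\qquad G=Z(1-\theta)^{1/(1-Z)}.$$
As $Z\downarrow v_0$, (C.3) holds with $N=1/(1-v_0)$. For CARA utility, $N\to\infty$ as $\lambda L\to0$. This proves (iii). □

**Proof of Proposition 5** — *(i)* Here $v_0=1/2$. With $r=1-\theta>\varepsilon$,
$$G=\frac{r^2-\varepsilon^2}{2(1-\varepsilon)},\qquad v=\frac\theta A\left(\frac12+\frac\varepsilon{2r}\right),\qquad\frac\varepsilon{2r}-r\le v-\frac12\le\frac\varepsilon{2r}.$$
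By (1) and (C.1), a constant path has $\psi\le2h'(u_1^0)\,G\,(v-\tfrac12-c_1s)^+$. Its profit is therefore at most
$$\frac{h'(u_1^0)}{c_1}\,G\left(\frac{\varepsilon}{2r}\right)^2=O(\varepsilon^2),$$
uniformly in $r$.

For the menu, let $s_0=\min\{u_1^0-u_2^0,\,1/(16c_2)\}$. On $[0,s_0]$, choose
$$r(s)=\min\left\{\frac{\sqrt\varepsilon}2,\ \frac\varepsilon{8c_2s}\right\}.$$
For small $\varepsilon$ we have $r\ge2\varepsilon$, so $G\ge3r^2/8$. Also
$$v-\phi\ge\frac\varepsilon{2r}-r-c_2s\ge\frac\varepsilon{8r}.$$
Hence $\psi\ge c'\varepsilon r$ for some $c'>0$ independent of $\varepsilon$. Integrating over $[\sqrt\varepsilon/(4c_2),s_0]$ gives the stated lower bound.

*(ii)* Now $G=(1-\theta)^2/2$, $K=(1-\theta^2)/2$ and $v=\theta/(1+\theta)$. We specify preferences through $h'$, taking $h(u_2^0)=0$ and $W_0=L=h(u_1^0)$.

For (U1), take $u_2^0=16$ and
$$h'(u)=\tfrac12-u^{-1/2}+\delta u,$$
with $u_1^0$ defined by $h'(u_1^0)=1$. This function is positive, increasing and concave, so $1/h'$ is convex. Put $t=\frac12-v$, so that $t\le K\le4t$. The profit per unit increase of $u_2$ is $K\,[v\,h'(u_1)-h'(u_2)]$. Therefore
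$$\Pi^*\le\sup_{t>0}\,4t\int_0^\infty(u^{-1/2}-t)^+du=4.$$
Use the path $t=u_2^{-1/2}/2$ for $16\le u_2\le M$. As $\delta\to0$, it becomes feasible and $h'(u_1)\to1$ uniformly along it. So $\liminf\Pi^M\ge\int_{16}^Mdu/(4u)$, which is unbounded in $M$.

For (U2), take $u_1^0=-1$ and
$$h'(-a)=2+a^{-1/3}-\delta a,$$
with $u_2^0$ defined by $h'(u_2^0)=1$. Then $h'$ is positive, increasing and convex. Put $t=1/v-2$, so that $G=t^2/(2(1+t)^2)$. The profit per unit decrease of $u_1$ is $G\,[h'(u_1)-(2+t)h'(u_2)]$. Therefore
$$\Pi^*\le\sup_{t>0}\,\frac{t^2}2\int_0^\infty(a^{-1/3}-t)^+da=\frac14.$$
Use the path $t=a^{-1/3}/2$ for $1\le a=-u_1\le M$. As $\delta\to0$, it becomes feasible and $h'(u_2)\to1$ uniformly along it. So $\liminf\Pi^M\ge\int_1^Mda/(64a)$, which is again unbounded in $M$. □

## References

[1] D. Bergemann, Y. Cai, J. Wu, K. Zabarnyi, The near-optimality of two-part tariffs for nonlinear pricing, Cowles Foundation Discussion Paper 2534 (2026).

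[2] D. Bergemann, F. Castro, G. Weintraub, Third-degree price discrimination versus uniform pricing, arXiv:1912.05164.

[3] D. Bergemann, T. Heumann, S. Morris, Procurement without priors: a simple mechanism and its notable performance, arXiv:2512.09129.

[4] Y. Braouezec, J. Cagnol, Theoretical foundations of community rating by a private monopolist insurer: framework, regulation, and numerical analysis, arXiv:2309.15269.

[5] H. Chade, V. Marone, A. Starc, J. Swinkels, Multidimensional screening and menu design in health insurance markets, NBER Working Paper 30542 (2022, revised 2024).

[6] H. Chade, E. Schlee, Optimal insurance with adverse selection, Theoretical Economics 7 (2012).

[7] L. Y. Chu, D. Sappington, Simple cost-sharing contracts, American Economic Review 97 (2007).

[8] J. Hartline, T. Roughgarden, Optimal platform design, working paper (2014).

[9] N. Hendren, Private information and insurance rejections, Econometrica 81 (2013).

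[10] I. Jewitt, Justifying the first-order approach to principal-agent problems, Econometrica 56 (1988).

[11] W. Rogerson, Simple menus of contracts in cost-based procurement and regulation, American Economic Review 93 (2003).

[12] J. Stiglitz, Monopoly, non-linear pricing and imperfect information: the insurance market, Review of Economic Studies 44 (1977).

[13] R. Wilson, Nonlinear Pricing, Oxford University Press (1993).

[14] A. C. L. Wong, The choice of the number of varieties: justifying simple mechanisms, Journal of Mathematical Economics 54 (2014).
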